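\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}{\mathrm{ip}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{How many bits it takes to find a stationary point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold possibly non-convex functions $f_A$ and $f_B$ on $\R^d$, and they want an $\epsilon$-stationary point of $f_A+f_B$. Each party knows its own function completely and has unlimited computing power. Only the bits they exchange are counted. Assuming that both gradients are $1$-Lipschitz and that the initial optimality gap is at most $1$, we show that the communication complexity of this problem is $\Theta(d/\epsilon^2)$. This holds with absolute constants, for every $d\geq 53$ and every $\epsilon$ below an absolute constant.

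The upper bound is attained by quantized gradient descent. The lower bound applies to arbitrary randomized protocols with any number of rounds. Thus the optimality of gradient descent in large fixed dimension, recently proved for black-box algorithms, survives full access to each summand. Our main tool is a lifting lemma which turns a smooth function with Lipschitz local certificates into a sum of two private functions, losing only dimension-free constants.
\end{abstract}

\section{Introduction}
Call a function $L$-smooth if its gradient is $L$-Lipschitz, and call $x$ an $\epsilon$-stationary point of $f$ if $\|\nabla f(x)\|\leq\epsilon$. All norms are Euclidean. If $f:\R^d\to\R$ is $1$-smooth and $f(0)-\inf f\leq 1$, gradient descent reaches such a point in $O(1/\epsilon^2)$ steps. In high dimension no black-box algorithm does better \citep{CDHS20}.

Convex problems in fixed dimension can be solved exponentially faster by cutting planes. Following \citet{Vav93}, \citet{BM20} asked whether non-convex problems admit a similar speedup. They improved on gradient descent on the cube $[0,1]^d$ by trapping the gradient flow, and \citet{HZ23} sharpened this method and extended it to unconstrained problems. The black-box question on $\R^d$ was then largely settled. Gradient descent is optimal for every $d\geq7$ \citep{ZLS26}, and the randomized query exponent equals $2$ exactly when $d\geq6$ \citep{OPW26}.

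These lower bounds concern algorithms that see $f$ one point at a time. They do not constrain an algorithm that can inspect the pieces from which $f$ is built. The classical model for such algorithms is due to \citet{TL87}: the objective is a sum of two functions, each fully known to one party, and the cost is the number of bits exchanged. For convex minimization on the cube, they showed that cutting planes give a protocol with $\mathrm{poly}(d,\log(1/\epsilon))$ bits. This leads to our question: \textbf{does full access to the summands allow anything better than gradient descent in non-convex optimization?} We show that it does not, as soon as the dimension exceeds an absolute constant.

\subsection{The two-party model}
A pair $(f_A,f_B)$ of $1$-smooth functions on $\R^d$ is \emph{admissible} if $f=f_A+f_B$ satisfies $f(0)-\inf f\leq1$. Alice receives $f_A$ and Bob receives $f_B$. They share a random string and take turns sending bits. Each bit may depend arbitrarily on the sender's function, the previous bits and the random string. At the end Alice outputs a point, which she does not have to transmit.

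Let $\mathcal{C}(d,\epsilon)$ be the least worst-case number of bits used by a protocol that, on every admissible pair, outputs an $\epsilon$-stationary point of $f$ with probability at least $2/3$.

\subsection{The complexity bound}
\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,\epsilon_0>0$ such that for all $d\geq53$ and $0<\epsilon\leq\epsilon_0$,
\[
c_1\frac{d}{\epsilon^2}\leq\mathcal{C}(d,\epsilon)\leq c_2\frac{d}{\epsilon^2}\,.
\]
The upper bound holds for every $d\geq1$, with a deterministic protocol.
\end{theorem}

By scaling, the complexity for $L$-smooth summands and initial gap $\Delta$ is $\Theta(dL\Delta/\epsilon^2)$ when $d\geq 53$ and $\epsilon\leq\epsilon_0\sqrt{L\Delta}$. In this range, local steps, exact proximal steps, higher derivatives and compression can together save at most a constant factor of the worst-case communication. We did not optimize the number $53$.

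Lower bounds against unrestricted protocols are known for convex problems \citep{TL87,VWW20,KA21}. For smooth non-convex problems, the matching bounds that we are aware of restrict the algorithm, typically to span or zero-respecting methods, and use a dimension that grows with $1/\epsilon$; see for instance \citet{HCYY22}. The closest results for unrestricted protocols concern local search on graphs \citep{BDN19} and equilibria of potential games \citep{BR20}. As far as we know, no earlier lower bound for unrestricted protocols matches quantized gradient descent.

The proof borrows from several sources. The hard function is a valley running through nested platforms, an architecture due to \citet{ZLS26} and \citet{OPW26}. Unpredictable paths \citep{BPP98} were brought to this problem by \citet{BM20}. Extra variables holding local copies of the parties' inputs appear in \citet{BDN19}. The reduction from set disjointness is the critical block sensitivity argument of \citet{GP18}, which builds on \citet{Zha09} and \citet{HN12}. Two ingredients are new. One is a smooth lifting lemma whose loss depends neither on the dimension nor on the number of scales. The other is a version of the valley that is described by local bits.

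\subsection{Paper organization}
Section~\ref{sec:lift} proves the lifting lemma, and Section~\ref{sec:informal} explains informally how we use it. The upper bound is in Section~\ref{sec:upper}. Section~\ref{sec:lower} lists four properties of a family of hard functions and deduces the lower bound from them. The family is built in Section~\ref{sec:valley}. Section~\ref{sec:open} collects open problems.

\section{From local certificates to a sum}\label{sec:lift}
Suppose that a function $G_{\alpha\beta}$ depends in some complicated way on Alice's input $\alpha$ and Bob's input $\beta$. We want to replace it by a sum of two private functions without creating new stationary points. This is possible whenever each party has a Lipschitz vector field, its \emph{certificate}, such that the two certificates at $x$ determine the value and gradient at $x$ in a stable way.

\begin{lemma}\label{lem:lift}
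Let $\mathcal{P}\subset\mathcal{A}\times\mathcal{B}$. For $(\alpha,\beta)\in\mathcal{P}$, let $G_{\alpha\beta}:\R^n\to\R$ be $M$-smooth. For $\alpha\in\mathcal{A}$ and $\beta\in\mathcal{B}$, let $a_\alpha,b_\beta:\R^n\to\R^k$ be $\frac14$-Lipschitz. Assume that for all $(\alpha,\beta),(\alpha',\beta')\in\mathcal{P}$ and all $x$,
\begin{equation}\label{eq:cert}
|G_{\alpha\beta}(x)-G_{\alpha'\beta'}(x)|\leq M\delta^2,\qquad
\|\nabla G_{\alpha\beta}(x)-\nabla G_{\alpha'\beta'}(x)\|\leq M\delta,
\end{equation}
where $\delta=\|(a_\alpha(x),b_\beta(x))-(a_{\alpha'}(x),b_{\beta'}(x))\|$.

Then there are $175M$-smooth functions $(F^A_\alpha)_{\alpha\in\mathcal{A}}$ and $(F^B_\beta)_{\beta\in\mathcal{B}}$ on $\R^n\times\R^{2k}$ such that, for $(\alpha,\beta)\in\mathcal{P}$, the sum $F=F^A_\alpha+F^B_\beta$ satisfies
\begin{gather}
0\leq F(x,y)-G_{\alpha\beta}(x)\leq175M\,\|y-(a_\alpha(x),b_\beta(x))\|^2,\label{eq:liftval}\\
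\|\nabla G_{\alpha\beta}(x)\|\leq5\,\|\nabla F(x,y)\|.\label{eq:liftgrad}
\end{gather}
\end{lemma}

We use the dimension-free form of Whitney's extension theorem.

\begin{theorem}[\citealp{Wel73,LG09}]\label{thm:whitney}
Let $Z$ be a subset of a Euclidean space, and let $h$ and $g$ be a scalar and a vector function on $Z$. There is an $L$-smooth function $H$ on the whole space with $H=h$ and $\nabla H=g$ on $Z$ if and only if, for all $p,q\in Z$,
\[
h(q)-h(p)-\tfrac12\langle g(p)+g(q),q-p\rangle\leq\tfrac L4\|p-q\|^2-\tfrac1{4L}\|g(p)-g(q)\|^2.
\]
\end{theorem}
In particular, it suffices to have $\|g(p)-g(q)\|\leq\frac L7\|p-q\|$ and $|h(q)-h(p)-\langle g(p),q-p\rangle|\leq\frac L7\|p-q\|^2$ on $Z$.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $Z$ be the set of all points $p=(x,a_\alpha(x),b_\beta(x))$ with $x\in\R^n$ and $(\alpha,\beta)\in\mathcal{P}$. At such a point, prescribe the value $G(x)$ and the gradient $(\nabla G(x),0)$, where $G=G_{\alpha\beta}$. Take a second point $p'$, with all its data primed, and let $r=\|p-p'\|$. By the Lipschitz assumption, the two pairs of certificates evaluated at $x$ are within distance $2r$. So \eqref{eq:cert} and the smoothness of $G'$ give
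\[
\|\nabla G(x)-\nabla G'(x')\|\leq3Mr,\qquad
|G(x)-G'(x')-\langle\nabla G'(x'),x-x'\rangle|\leq5Mr^2.
\]
The case $r=0$ shows that the prescription is consistent. Theorem~\ref{thm:whitney} gives an $L$-smooth extension $H$ with $L=35M$. This function is determined by the whole family, so both parties know it.

Write $y=(y_1,y_2)$. With the penalties of Lemma~\ref{lem:penalty} below, set
\[
F^A_\alpha(x,y)=H(x,y)+2L\,\Phi_{a_\alpha}(x,y_1),\qquad F^B_\beta(x,y)=2L\,\Phi_{b_\beta}(x,y_2).
\]
Both functions are $5L$-smooth. Fix $(\alpha,\beta)\in\mathcal{P}$ and let $e=\|y-(a_\alpha(x),b_\beta(x))\|$. Smoothness of $H$ gives
\[
|H(x,y)-G(x)|\leq\tfrac L2e^2,\qquad\|\nabla H(x,y)-(\nabla G(x),0)\|\leq Le.
\]
The two penalties add up to a number in $[e^2/4,e^2]$, which proves \eqref{eq:liftval}.

Let $\gamma=\|(\nabla_{y_1}\Phi_{a_\alpha},\nabla_{y_2}\Phi_{b_\beta})\|$, so that $\gamma\geq e$. The $y$-component of the gradient gives $\|\nabla F\|\geq2L\gamma-Le\geq L\gamma$. The $x$-component then gives
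\[
\|\nabla G(x)\|\leq\|\nabla F\|+Le+2\sqrt2\,L\gamma\leq5\|\nabla F\|.\qedhere
\]
\end{proof}

The obvious penalty $\|y-a(x)\|^2$ need not be smooth. We use instead the regularization of \citet{LL86}, applied to the squared distance to the graph of $a$.

\begin{lemma}\label{lem:penalty}
If $a:\R^n\to\R^k$ is $\frac14$-Lipschitz, there is a $2$-smooth function $\Phi_a$ on $\R^n\times\R^k$ such that, at every $(x,y)$,
\[
\tfrac14\|y-a(x)\|^2\leq\Phi_a\leq\|y-a(x)\|^2,\qquad
\max\big(\|y-a(x)\|,\|\nabla_x\Phi_a\|\big)\leq\|\nabla_y\Phi_a\|.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph of $a$. The function
\[
\psi(u)=\tfrac12\|u\|^2-\tfrac12\dist(u,\Gamma)^2=\max_{q\in\Gamma}\big(\langle u,q\rangle-\tfrac12\|q\|^2\big)
\]
is convex, and $\partial\psi(u)$ is the convex hull of the points of $\Gamma$ nearest to $u$. For $p=(x,y)$ define
\[
\Phi_a(p)=\max_u\big(\tfrac12\dist(u,\Gamma)^2-\|u-p\|^2\big)=\|p\|^2-\min_u\big(\psi(u)+\tfrac12\|u-2p\|^2\big).
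\]
The minimum is the Moreau envelope of $\psi$ at $2p$. It is convex and $4$-smooth in $p$, so $\Phi_a$ is $2$-smooth.

Taking $u=p$ gives $\Phi_a(p)\geq\frac12\dist(p,\Gamma)^2\geq\frac8{17}\|y-a(x)\|^2$. Bounding $\dist(u,\Gamma)$ by $\|u-(x,a(x))\|$ and maximizing over $u$ gives $\Phi_a(p)\leq\|y-a(x)\|^2$.

Let $u$ be the optimizer and let $q=2p-u$. Then $q\in\partial\psi(u)$ and $\nabla\Phi_a(p)=u-q$. Put $r=\|u_y-a(u_x)\|$. The inequalities
\[
\|q-u\|\leq r,\qquad\|q_y-a(u_x)\|\leq r/4
\]
hold for every point of $\Gamma$ nearest to $u$, and hence, by convexity, for our $q$. They give $\|\nabla\Phi_a\|\leq r$ and $\|\nabla_y\Phi_a\|\geq3r/4$. Consequently $\|\nabla_x\Phi_a\|\leq\sqrt7\,r/4\leq3r/4$. Finally, $p$ is the midpoint of $u$ and $q$, so
\[
\|y-a(x)\|\leq\tfrac12\|u_y-a(u_x)\|+\tfrac12\|q_y-a(u_x)\|+\|a(u_x)-a(x)\|\leq\tfrac r2+\tfrac r8+\tfrac r8=\tfrac{3r}4.\qedhere
\]
\end{proof}

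\section{From Lemma~\ref{lem:lift} to a lower bound}\label{sec:informal}
This section is informal and is not used in the proofs. Rescale so that the target accuracy is a constant and the initial gap is $T\approx1/\epsilon^2$. The usual hard instance has a time coordinate $t\in[0,T]$. It equals roughly $t$, except along a hidden valley where it equals roughly $-t$. Its only stationary points are at the far end of the valley.

A party who could test membership in the valley would find this end alone. We therefore cover space by cells, and secret-share the bit which says whether the valley uses a given cell. Each share has $\Theta(d)$ bits, so it can be encoded by a well-separated vector in dimension $\Theta(d)$. A party's certificate at $x$ displays its shares for the cells around $x$.

Here there is a conflict of scales. A bit that changes the function by $s^2$ needs a certificate of length about $s$, by \eqref{eq:cert}. Such a certificate can only change over distances of order $s$. The valley has depth $T$, which seems to leave room for only $\sqrt T$ decisions along it.

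Nested platforms resolve this conflict. Most of the depth comes from wide flat platforms, whose certificates are long and rarely change. The valley is shallow relative to the innermost platform, so it can turn often. On a platform the long certificates are constant, and shorter ones can be added to them in the same coordinates. The dimension therefore does not grow with the number of scales.

Finally, we arrange that the valley could have branched off at $\Omega(T)$ moments, and that the alternative continuations mostly use disjoint cells. Each continuation then carries its own $\Theta(d)$ coordinates of a set disjointness instance. This gives $\Omega(dT)$ bits.

\section{Quantized gradient descent}\label{sec:upper}
The upper bound is standard, and we include it to check that no logarithm is lost. Sending only the change in the gradient goes back to \citet{TL87}.

Suppose that one party holds $u\in\R^d$ and the other holds a guess within distance $r$ of $u$. Fix a maximal $\delta$-separated subset of $\R^d$. Color it greedily so that points within distance $2(r+\delta)$ have different colors. By comparing volumes, $(5+4r/\delta)^d$ colors suffice. The first party picks a point $\hat u$ of this set with $\|\hat u-u\|\leq\delta$ and sends its color. The second party can then identify $\hat u$.

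\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The parties maintain a common point $x$, initially $0$, and common estimates of $\nabla f_A(x)$ and $\nabla f_B(x)$ with accuracy $\delta=\epsilon/8$. Let $\hat g$ be the sum of the estimates. If $\|\hat g\|\leq3\epsilon/4$, then $x$ is $\epsilon$-stationary and they stop. Otherwise they move to $x-\frac\epsilon4\hat g/\|\hat g\|$. Since $f$ is $2$-smooth, this lowers $f$ by at least $\epsilon^2/8-\epsilon^2/16$. Hence there are at most $16/\epsilon^2$ steps.

After a step, the old estimates are guesses with $r=3\delta$, so updating both costs at most $10d$ bits. At the start, admissibility gives $\|\nabla f(0)\|\leq2$. Each party can therefore use the negative of its own gradient as a guess with $r=2$, and the first exchange costs $O(d\log(1/\epsilon))$ bits.
\end{proof}

\section{Lower bound for randomized protocols}\label{sec:lower}
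We first state the properties of the hard family, and we prove the lower bound assuming them.

\begin{proposition}\label{prop:family}
There are absolute constants $C,\rho_*$ such that for every $\rho\geq\rho_*$ the following objects exist. There is a finite set $\mathcal{V}$ of \emph{cells}, divided into five classes. Each cell $v$ has a closed region $K_v\subset\R^{33}$ and a scale $s_v\in(0,\rho]$. For each $\omega$ in a finite set, there are a function $G_\omega:\R^{33}\to\R$, a target $E(\omega)\subset\R^{33}$ and a set $V(\omega)\subset\mathcal{V}$. They satisfy:
\begin{enumerate}
\item[(P1)] $G_\omega$ is $C$-smooth, $G_\omega(0)-\inf G_\omega\leq C\rho^2$, and $\|\nabla G_\omega\|>1/200$ outside $E(\omega)$.
\item[(P2)] Let $K_v^+=\{x:\dist(x,K_v)<s_v\}$. If $u\neq v$ are in the same class and $s_u\leq s_v$, then either $K_u^+\cap K_v^+=\emptyset$, or $K_u^+\subset K_v$ and $s_u\leq s_v/10$.
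\item[(P3)] Given $\omega,\omega',x$, let $s$ be the largest scale of a cell $v\in V(\omega)\triangle V(\omega')$ with $x\in K_v$, or $0$ if there is none. Then $|G_\omega(x)-G_{\omega'}(x)|\leq Cs^2$ and $\|\nabla G_\omega(x)-\nabla G_{\omega'}(x)\|\leq Cs$.
\item[(P4)] For some $N\geq\rho^2/C$ there are jointly distributed random indices $\omega,\omega^1,\dots,\omega^N$ with the following properties for each $r$. The pair $(\omega,\omega^r)$ is exchangeable. With probability at least $0.99$, the targets $E(\omega)$ and $E(\omega^r)$ are disjoint. With probability at least $0.99$, the set $W_r=V(\omega^r)\setminus V(\omega)$ is disjoint from all $W_{r'}$ with $r'\neq r$.
\end{enumerate}
\end{proposition}

\subsection{Sharing the cells}
Let $m=\lfloor(d-33)/10\rfloor-1$. Since $d\geq53$, we have $m\geq\max(1,d/62)$. We work in dimension $33+10(m+1)\leq d$, and our functions ignore any remaining coordinates. On $\Sigma=\F_2^m\times\F_2$ define
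\[
\ip\big((\xi,\xi_0),(\eta,\eta_0)\big)=\langle\xi,\eta\rangle+\xi_0+\eta_0\in\F_2.
\]
A pair $\alpha,\beta\in\Sigma^{\mathcal{V}}$ \emph{encodes} the set $\{v:\ip(\alpha_v,\beta_v)=1\}$.

Put $M=36^2C$ and $\lambda=1/(175000M\epsilon)$. We apply Proposition~\ref{prop:family} with $\rho=\lambda/2$, which is allowed when $\epsilon_0$ is small.

\begin{lemma}\label{lem:share}
There are $1$-smooth functions $f^A_\alpha,f^B_\beta$ on $\R^d$, defined for all $\alpha,\beta\in\Sigma^{\mathcal{V}}$, with the following property. If $(\alpha,\beta)$ encodes $V(\omega)$, then $(f^A_\alpha,f^B_\beta)$ is admissible, and the first $33$ coordinates of every $\epsilon$-stationary point of the sum lie in $\lambda^{-1}E(\omega)$.
\end{lemma}

\begin{proof}
By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\R^{m+1}$ has at least $2^{m+1}$ points. Let $\pi$ be an injection of $\Sigma$ into such a set. The certificate $a_\alpha:\R^{33}\to\R^{5(m+1)}$ has one block of coordinates for each class, namely
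\[
\frac19\sum_{v\text{ in the class}}\big(s_v-\dist(x,K_v)\big)_+\,\pi(\alpha_v).
\]
Define $b_\beta$ in the same way. By (P2), the sets $K_v^+\setminus K_v$ within a class are pairwise disjoint. Thus at almost every point of a line, at most one summand has a nonzero derivative. Each block is therefore $\frac19$-Lipschitz, and $a_\alpha$ is $\frac14$-Lipschitz. Also by (P2), the cells of a class that contribute at a given point form a chain whose scales decrease by factors of at least $10$. In particular $\|a_\alpha\|\leq\rho$.

We claim that $x\in K_v$ and $\alpha_v\neq\alpha'_v$ imply $\|a_\alpha(x)-a_{\alpha'}(x)\|\geq s_v/36$. We may assume that $v$ has the largest scale among such cells in its class. The larger cells of the chain contain $x$ in their regions, so their contributions cancel. The cell $v$ contributes at least $s_v/18$ to the difference. The smaller cells together contribute at most $2s_v/81$. This proves the claim, and the same holds for $b$.

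Let $\mathcal{P}$ be the set of pairs that encode some $V(\omega)$, and put $G_{\alpha\beta}=G_\omega$. This is well defined by (P3). At a cell of $V(\omega)\triangle V(\omega')$, the shares of at least one party differ. So the claim and (P3) give \eqref{eq:cert}. Apply Lemma~\ref{lem:lift} and set
\[
f^A_\alpha(p)=\frac{F^A_\alpha(\lambda p)}{175M\lambda^2},\qquad f^B_\beta(p)=\frac{F^B_\beta(\lambda p)}{175M\lambda^2}.
\]
By (P1) and \eqref{eq:liftval}, the initial gap is at most $(C+350M)\rho^2/(175M\lambda^2)\leq1$. If $p$ is $\epsilon$-stationary and $\lambda p=(x,y)$, then \eqref{eq:liftgrad} gives $\|\nabla G_\omega(x)\|\leq875M\lambda\epsilon=1/200$. Hence $x\in E(\omega)$.
\end{proof}

\subsection{A reduction from set disjointness}
\begin{theorem}[\citealp{KS92,Raz92}]\label{thm:disj}
Suppose that Alice and Bob hold subsets of an $n$-element set, promised to have at most one common element. Any public-coin protocol that decides whether the sets are disjoint, with success probability at least $2/3$, uses $\Omega(n)$ bits.
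\end{theorem}

We need a standard way to re-randomize an inner product. Suppose that Alice has $X\in\F_2^m$ and Bob has $Y\in\F_2^m$. Using public uniform $\xi,\eta\in\F_2^m$ and $\zeta\in\F_2$, they can form, without communication, the symbols
\begin{equation}\label{eq:mask}
\big(X+\xi,\ \langle X,\eta\rangle+\zeta\big)\qquad\text{and}\qquad\big(Y+\eta,\ \langle\xi,Y+\eta\rangle+\zeta\big).
\end{equation}
The value of $\ip$ on this pair is $\langle X,Y\rangle$. The first three of its four entries are independent and uniform. So the pair is uniform on $\ip^{-1}(\langle X,Y\rangle)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take a protocol for stationary points with cost $q$. On inadmissible pairs we stop it after $q$ bits, with an arbitrary output if needed. View a disjointness instance of size $Nm$ as $N$ pairs of vectors $X^r,Y^r\in\F_2^m$.

The parties publicly sample $\omega,\omega^1,\dots,\omega^N$ as in (P4). Independently for each cell $v$, they generate $(\alpha_v,\beta_v)$ by \eqref{eq:mask}, starting from
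\[
(X,Y)=\begin{cases}
(e_1,e_1)&\text{if }v\in V(\omega),\\
(X^r,Y^r)&\text{if $r$ is the only index with }v\in W_r,\\
(0,0)&\text{otherwise.}
\end{cases}
\]
They run the protocol on $(f^A_\alpha,f^B_\beta)$ with fresh randomness. Let $\hat x$ be $\lambda$ times the first $33$ coordinates of the output. Alice \emph{accepts} if $\hat x\in E(\omega)$.

If the sets are disjoint, then $(\alpha,\beta)$ encodes $V(\omega)$. By Lemma~\ref{lem:share}, she accepts with probability at least $2/3$.

Suppose that the sets have one common element, lying in the $r$-th pair. Consider an ideal experiment in which $(\alpha,\beta)$ is uniform among the encodings of $V(\omega)\cup V(\omega^r)$. This set is symmetric in $\omega$ and $\omega^r$. By exchangeability, the events $\hat x\in E(\omega)$ and $\hat x\in E(\omega^r)$ have the same probability in the ideal experiment. They occur together with probability at most $0.01$, so each has probability at most $0.505$. This step does not require the protocol to be correct on these inputs.

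Now condition on $\omega,\omega^1,\dots,\omega^N$. If $W_r$ is disjoint from all other $W_{r'}$, the real and ideal inputs have the same law. Hence Alice accepts with probability at most $0.515$ in the real experiment.

A constant number of independent repetitions separates the two cases. Theorem~\ref{thm:disj} gives $q+1=\Omega(Nm)=\Omega(d/\epsilon^2)$.
\end{proof}

\section{An unpredictable valley}\label{sec:valley}
We now prove Proposition~\ref{prop:family}. Points are written $(t,z)\in\R\times\R^{32}$, and we call $t$ the time. Choose $J\geq0$ such that $\rho_0=\rho^{(5/6)^J}$ lies in $[\rho_*,\rho_*^{6/5})$, and put
\[
\rho_{j+1}=\rho_j^{6/5},\qquad n_j=\lfloor\rho_j^{1/3}\rfloor,\qquad\ell_j=16\left\lceil\tfrac3{16}\log_2\rho_{j+1}\right\rceil.
\]
Thus $\rho_J=\rho$, $n_j=\lfloor\rho_j^2/\rho_{j-1}^2\rfloor$ for $j\geq1$, and $2^{\ell_j}\geq\rho_{j+1}^3$. All estimates below hold once the absolute constant $\rho_*$ is large enough.

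Let $\theta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let $\phi(z)=1-\theta(\|z\|-1)$. This radial bump has a Lipschitz gradient, equals $1$ for $\|z\|\leq1$ and vanishes for $\|z\|\geq2$. It satisfies
\begin{equation}\label{eq:bump}
\|\nabla\phi\|\geq\min(\phi,1-\phi).
\end{equation}

\subsection{The schedule}
The index $\omega$ is a string of bits. It is read according to a fixed schedule, made of consecutive time intervals called \emph{moves}. A move of level $j$ lasts $\rho_{j+2}$. A parameter that changes during a move interpolates between its two values by a rescaled copy of $\theta$. All other parameters stay constant.

Each bit $\omega_i$ has a coefficient $\chi_i(t)$, initially $0$. To \emph{write} the bit is to raise $\chi_i$ to $1$ in one move. To \emph{erase} it is to lower $\chi_i$ to $0$ in one move. A \emph{word} of level $j$ is a group of $\ell_j$ new bits, which are written or erased one at a time.

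Moves are grouped into nested \emph{blocks}. The remaining parameters are the width $w(t)$ of the valley, initially $\rho_J$, and, for each block $B$ other than the root, the height $P_B(t)$ and radius $R_B(t)$ of a platform.

A block of level $j$ starts by writing a word $p_1$. If $j=0$, it ends there and is called a \emph{leaf}. Otherwise it performs the following steps for $k=1,\dots,n_j$, with a new child $B$ of level $j-1$ each time.
\begin{enumerate}
\item \emph{Split} (one move). Raise $P_B$ from $0$ to a height $h_B$ defined below, with $R_B=w=\rho_j$.
\item \emph{Open} (one move). Increase $R_B$ to $\rho_{j+1}$ and decrease $w$ to $\rho_{j-1}$.
\item Run the block $B$.
\item \emph{Widen} (one move). Increase $w$ back to $\rho_j$.
\item \emph{Close} (one move). Lower $P_B$ to $0$.
\item Write a new word $p_{k+1}$.
\item Erase $p_k$ and the output of $B$.
\end{enumerate}
Here the \emph{output} of a block is the last word it writes. The words $p_k$, and all moves of the block outside step 3, have level $j$. We say that the platform of $B$ is \emph{alive} during steps 1 to 5.

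The whole schedule is one block of level $J$, the root, which occupies $[0,T]$. We regard $[T,\infty)$ as a final move of level $J$ in which none of these parameters changes. Consecutive moves have levels that differ by at most one.

\paragraph{Durations.} Let $D_j$ be the duration of a block of level $j$. Then $D_0=\ell_0\rho_0^{1.44}$, and $D_j\leq n_j(D_{j-1}+5\ell_j\rho_{j+2})$. Since $\rho_{j+2}=\rho_{j-1}^{1.728}$, we get
\[
D_j/\rho_j^2\leq D_{j-1}/\rho_{j-1}^2+5\ell_j\rho_{j-1}^{-0.272}.
\]
Summing gives $D_j\leq\rho_j^2$ for all $j$. A block of level $j$ has at most $\rho_j^2$ leaves. The total number of leaves is
\begin{equation}\label{eq:leaves}
N=\prod_{j=1}^Jn_j\geq\frac{\rho^2}{\rho_0^2}\prod_{j\geq1}\big(1-\rho_j^{-1/3}\big)\geq\frac{\rho^2}{2\rho_0^2}.
\end{equation}

\paragraph{The center of the valley.} Assign to the bits of a word $p_k$ of level $j$ the $\ell_j$ vectors
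\[
10\rho_{j+1}2^ae_b,\qquad0\leq a<\ell_j/16,
\]
where $b\in\{1,\dots,16\}$ for odd $k$ and $b\in\{17,\dots,32\}$ for even $k$. Let $u_i$ be the vector assigned to bit $i$, and set
\[
c_\omega(t)=\sum_i\omega_i\chi_i(t)u_i.
\]
At any time, the bits of level $j$ with nonzero coefficients belong to one word, or to two consecutive words of one block. They therefore have distinct vectors. A combination of these vectors with coefficients in $[-1,1]$ has norm at most $114\rho_{j+1}^{19/16}$. Since $19/16<6/5$,
\begin{equation}\label{eq:extent}
\text{such combinations over all levels $\leq j$ have total norm at most }\rho_{j+2}/10.
\end{equation}
Let $o_{B,\omega}$ be the value of $c_\omega$ during the split move of $B$. If $B$ has level $j$, then \eqref{eq:extent} gives
\begin{equation}\label{eq:inside}
\|c_\omega(t)-o_{B,\omega}\|\leq\rho_{j+2}/10\quad\text{while its platform is alive.}
\end{equation}

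\paragraph{The depth of the valley.} Let $\kappa(t)$ equal $2$ on $[0,T]$, vanish outside $[-1,T+1]$, and be linear in between. Put
\[
A(t)=\rho^2+\int_0^t\kappa-\sum_BP_B(t).
\]
Choose the heights in chronological order, so that $A=\rho_{j-1}^2$ at the end of the split move of each block of level $j-1$. None of $A,w,P_B,R_B$ depends on $\omega$.

A block of level $j$ then starts with $A\in[\rho_j^2,2\rho_j^2]$. This is clear for the root. For other blocks, the preceding open move adds $2\rho_{j+3}\leq\rho_j^2/2$. Using $D_j\leq\rho_j^2$, we obtain $0<h_B\leq4\rho_j^2$ for each of its children $B$. We also obtain the following ranges during moves of level $j$:
\[
\begin{array}{l|c|c}
&A&w\\\hline
\text{write, erase}&[\rho_j^2,\ 4\rho_j^2]&\rho_j\\
\text{split, close}&[\rho_{j-1}^2/2,\ 4\rho_j^2]&\rho_j\\
\text{open, widen}&[\rho_{j-1}^2,\ 5\rho_{j-1}^2]&[\rho_{j-1},\rho_j]
\end{array}
\]
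During a split or close move, $|P_B'|\leq6\rho_j^{0.56}$ while $A/w\geq\rho_j^{2/3}/2$. Hence, throughout $[0,T]$,
\begin{equation}\label{eq:depth}
A\leq5w^2\qquad\text{and}\qquad A/w\geq\max(1,|P_B'|)\ \text{ for every }B.
\end{equation}

\subsection{The function}
Define $b$ by $b(t)=t$ for $t\geq0$ and $b'=\kappa-1$ for $t\leq0$. Set
\[
G_\omega(t,z)=b(t)+\frac{\sqrt{1+\|z\|^2}}{100}-A(t)\,\phi\!\left(\frac{z-c_\omega(t)}{w(t)}\right)-\sum_BP_B(t)\,\phi\!\left(\frac{z-o_{B,\omega}}{R_B(t)}\right),
\]
\[
E(\omega)=\{(t,z):t\geq T,\ \|z-c_\omega(T)\|\leq2\rho\}.
\]
We call the subtracted terms the \emph{valley} and the \emph{platforms}. The \emph{wall} of such a term is the set where its $z$-gradient is nonzero.

\begin{lemma}\label{lem:P1}
Property (P1) holds.
\end{lemma}

\begin{proof}
We first locate the walls at a fixed time $t$. At most one platform of each level is alive, and only the lowest one can be changing. If a platform of level $j$ is alive, then $w\leq\rho_{j+1}$. Once it is fully open, its wall lies at distance between $0.9\rho_{j+2}$ and $2.1\rho_{j+2}$ from $c_\omega(t)$, by \eqref{eq:inside}. While it is being split or opened, it is centered at $c_\omega(t)$ and its wall lies within distance $2\rho_{j+2}$. So all walls are disjoint, except that the valley and a platform being split or opened may overlap. These two are concentric, so their $z$-gradients point in the same direction.

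\emph{Smoothness and gap.} Each subtracted term has the form $\Psi=a(t)\phi((z-c(t))/r(t))$, with $a,c,r$ continuously differentiable. The durations of the moves, together with \eqref{eq:extent} and the ranges above, give
\[
0\leq a\leq5r^2,\quad|a'|\leq r,\quad|a''|\leq2,\quad\|c'\|,|r'|\leq1,\quad\|c''\|,|r''|\leq1/r
\]
almost everywhere. By the chain rule, $\Psi$ is $O(1)$-smooth. At almost every point, at most three of these terms have a nonzero Hessian: the valley, one changing platform and one static platform. So $G_\omega$ is $O(1)$-smooth.

We have $b\geq-1/4$ and $A+\sum_BP_B\leq\rho^2+2T+1$. Since $G_\omega(0)=1/100-\rho^2$, the initial gap is at most $2T+2\leq3\rho^2$.

\emph{Stationary points.} Suppose that $\|\nabla G_\omega(t,z)\|\leq1/200$.

If $t\leq0$, both contributions to $\nabla_zG_\omega$ are nonnegative multiples of $z$. The square root term then forces $\|z\|<1$. There $\partial_tG_\omega=b'-\kappa=-1$, a contradiction. If $t\geq T$ and $(t,z)\notin E(\omega)$, then $\partial_tG_\omega=1$, again a contradiction.

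Let $t\in[0,T]$. By the description of the walls, each subtracted term satisfies $\|\nabla_z\Psi\|\leq1/50$. Moreover,
\[
|\partial_t\Psi-a'\phi|=\left|\left\langle\nabla_z\Psi,\ c'+r'\,\frac{z-c}r\right\rangle\right|\leq3\|\nabla_z\Psi\|.
\]
Let $\phi_0$ be the value of the valley's bump. Let $\phi_B$ be the value of the bump of the changing platform, if there is one. Since $A'=2-P_B'$, we get
\[
\big|\partial_tG_\omega-(1-2\phi_0+Q)\big|\leq\frac6{50},\qquad\text{where }Q=P_B'(\phi_0-\phi_B).
\]
During a split move $\phi_0=\phi_B$, so $Q$ vanishes outside close moves. During a close move, $P_B'\leq0$, and $\phi_B=1$ wherever $\phi_0>0$. Thus \eqref{eq:depth} gives $0\leq Q\leq\frac Aw(1-\phi_0)$ in all cases.

By \eqref{eq:bump}, we have $\frac Aw\min(\phi_0,1-\phi_0)\leq1/50$. If $\phi_0\leq1/2$, then $\phi_0\leq1/50$ and $\partial_tG_\omega\geq42/50$. Otherwise both $1-\phi_0$ and $Q$ are at most $1/50$, and $\partial_tG_\omega\leq-41/50$. Either case is a contradiction.
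\end{proof}

\subsection{The cells}
For a move $I$, let $S_I$ be the set of bits whose coefficient is nonzero at some time in $I$. On $I$, the curve $c_\omega$ depends only on $\sigma=\omega|_{S_I}$, and we denote it by $c_\sigma$. There are two kinds of cells.
\begin{itemize}
\item A \emph{tube cell} is a pair $(I,\sigma)$ with $\sigma\in\{0,1\}^{S_I}$. If $I$ has level $j$, its scale is $\rho_j$ and its region is $\{t\in I,\ \|z-c_\sigma(t)\|\leq2\rho_j\}$. Tube cells form four classes. The class records the parity of the position of $I$ in the schedule, and the value in $\sigma$ of the bit being written or erased ($0$ if there is none).
\item A \emph{platform cell} is a pair $(B,\sigma)$, where $B$ is a child of a block of level $j$, $I$ is its split move, and $\sigma\in\{0,1\}^{S_I}$. Its scale is $\rho_j$. Its region is the interval during which the platform is alive, times the closed ball of radius $2\rho_{j+1}$ around $o_{B,\sigma}$. Platform cells form the fifth class.
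\end{itemize}
Let $V(\omega)$ be the set of cells whose assignment $\sigma$ agrees with $\omega$. It contains exactly one cell for each move and one for each platform.

\begin{lemma}\label{lem:P23}
Properties (P2) and (P3) hold.
\end{lemma}

\begin{proof}
Consider two distinct tube cells in the same class, and let $j$ be the larger of their levels. If they belong to different moves, these are separated by a move of level at least $j-1$. That move lasts at least $\rho_{j+1}>2\rho_j$.

If they belong to the same move, their assignments differ only in bits with coefficient $1$. All these bits have level at least $j-1$. Let $i$ be the highest level at which they differ. The level $i$ part of $c_\sigma-c_{\sigma'}$ is a nonzero vector of $10\rho_{i+1}\mathbb{Z}^{32}$, by uniqueness of binary expansions. So \eqref{eq:extent} gives $\|c_\sigma-c_{\sigma'}\|\geq9\rho_{i+1}\geq9\rho_j$. Since the curves are $1$-Lipschitz, the regions are at distance at least $5\rho_j/\sqrt2>2\rho_j$. In both cases the sets $K^+$ are disjoint.

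Platform cells form a forest. The parent of $(B,\sigma)$ is obtained by passing to the parent block, unless that block is the root, and restricting $\sigma$. A cell of scale $\rho_j$ has its set $K^+$ inside the region of its parent. In space this follows from \eqref{eq:inside}, and in time from the moves before and after step 3.

Two distinct siblings, or two distinct roots of the forest, have a common scale $\rho_j$. Either they are separated in time by a move of level $j$, or they belong to the same block and have centers at distance at least $10\rho_{j+1}$. Their sets $K^+$ are therefore disjoint. This proves (P2).

For (P3), note that $G_\omega$ does not depend on $\omega$ for $t\leq0$. During a move, the valley and its gradient are determined by the corresponding cell of $V(\omega)$, and they vanish outside its region. The same is true for each platform. A term whose cell has scale $\rho_j$ has value $O(\rho_j^2)$ and gradient $O(\rho_j)$. At a given point, terms of scale larger than $s$ thus contribute nothing to $G_\omega-G_{\omega'}$ or its gradient. There is one valley and at most one platform of each scale, so summing over $\rho_j\leq s$ proves (P3).
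\end{proof}

\subsection{Disjoint branches}
Number the leaves $1,\dots,N$ in chronological order, and let $\omega$ be uniform. For each $r$, obtain $\omega^r$ from $\omega$ by resampling all bits written from the start of leaf $r$ onward. The resamplings are independent for different $r$.

\begin{lemma}\label{lem:P4}
Property (P4) holds.
\end{lemma}

\begin{proof}
The bound on $N$ is \eqref{eq:leaves}. The strings $\omega$ and $\omega^r$ have a common uniform prefix and independent uniform suffixes, so they are exchangeable. With probability $1-2^{-\ell_J}$ they differ on the output of the root. In that case their final centers are at distance at least $10\rho_{J+1}$, and the targets are disjoint.

Suppose that $W_r\cap W_{r'}\neq\emptyset$ for some $r<r'$. Then there is a move $I$ with
\[
\omega^r|_{S_I}=\omega^{r'}|_{S_I}\neq\omega|_{S_I}.
\]
The inequality shows that $I$ does not precede leaf $r'$. Consider the smallest block containing both leaf $r$ and $I$. It has some level $j\geq1$, and it also contains leaf $r'$. Say that leaf $r$ lies in its $k$-th child. Then $I$ comes after the end of this child.

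A new word is always written in full before the old ones are erased. Therefore $S_I$ entirely contains one of the following words: the output of the $k$-th child, or one of $p_{k+1},\dots,p_{n_j+1}$. All these words are resampled in $\omega^r$, independently of $\omega^{r'}$. Each has at least $\ell_{j-1}$ bits. So the two strings agree on a given one of them with probability at most $\rho_j^{-3}$.

Now fix one leaf, which may play the role of either $r$ or $r'$. It lies in a unique block of each level. Take a union bound over the level $j$, the other leaf in this block, and the word. The probability that the set $W$ of the fixed leaf meets that of another leaf is at most
\[
\sum_{j\geq1}\rho_j^2\,(n_j+1)\,\rho_j^{-3}\leq2\sum_{j\geq1}\rho_j^{-2/3}\leq0.01.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:P1}, \ref{lem:P23} and~\ref{lem:P4} prove Proposition~\ref{prop:family}. This completes the proof of Theorem~\ref{thm:main}.

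\section{Discussion}\label{sec:open}
Theorem~\ref{thm:main} determines, up to absolute constants, the two-party communication needed to find a stationary point on $\R^d$ for $d\geq53$ and small $\epsilon$. Several questions are left open.
\begin{enumerate}
\item What happens in the plane? Our lifting adds coordinates, so it gives nothing there. We do not know whether gradient flow trapping is close to optimal as a protocol, or whether $\mathrm{polylog}(1/\epsilon)$ bits suffice.
\item What is the smallest dimension in which the communication exponent equals $2$? For randomized query algorithms the answer is $6$ \citep{OPW26}.
\item Our instances have diameter of order $1/\epsilon$ after scaling, so the theorem does not cover $[0,1]^d$. For $d\geq6$, the randomized query exponent on the cube is $2d/(d+4)$ \citep{OPW26}. Is this also the communication exponent?
\item How does the cost grow when $f$ is an average of the functions of many parties? Lemma~\ref{lem:lift} uses separate coordinates for each party, so a sharp bound seems to need a new idea.
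\end{enumerate}

\end{document}
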